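# No finite-dimensional state is a universal resource for quantum broadcast channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a channel with one receiver, a supply of EPR pairs yields the same capacity as arbitrary shared entanglement. We show that no finite-dimensional state has this property for broadcast channels. For each $K\ge2$ we give an explicit sequence of $K$-receiver channels, with quantum input and classical outputs, on which unlimited copies of any fixed finite-dimensional multipartite state yield a sum capacity within a factor $1+o(1)$ of time-sharing. Copies of another state, which depends on the channel and gives each receiver a single qubit, achieve $K-o(1)$ times as much. The factor $K$ is the largest possible, and the upper bound holds as a strong converse. The main tool is a one-shot theorem on guessing games: any number of copies of a fixed finite-dimensional tripartite state can be replaced by a state in which the two guessers are uncorrelated, at the cost of raising the winning probability to a power that depends only on the state.

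## I. Introduction

A broadcast channel connects one sender to several receivers, each of whom is to obtain a separate message. The simplest way to use it is to serve the receivers in turn, and the subject began with Cover's observation that one can often do better [1]. The standard coding scheme is Marton's [2], which has recently been shown to be suboptimal in general [3].

Quantum broadcast channels were studied by Yard, Hayden and Devetak [4]. Dupuis, Hayden and Li [5] found an entanglement-assisted analogue of Marton's region and proved that its regularization is the capacity region. In their model the sender shares EPR pairs with each receiver, and their converse uses the fact that the receivers' shares are independent. Later treatments such as [6], [7] also use one bipartite state per receiver. With a single receiver the choice of EPR pairs loses nothing, since they achieve the same capacity as arbitrary entanglement [8]. They are likewise universal, up to a constant factor, in two-party communication complexity [9].

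In this paper we ask what plays the role of the EPR pair when there are several receivers. Is there a state, or a finite list of states, that the parties could stockpile without knowing the channel, and that would be as good as any other entanglement? The candidates include GHZ states, W states, and generic states of very large dimension. We allow any number of copies at no charge.

We show that no finite-dimensional state works, even approximately. For every $K\ge2$ we construct $K$-receiver channels $\mathcal N_\ell$ and states $\psi_\ell$ such that, as $\ell\to\infty$,

$$
\begin{aligned}
C_{\psi_\ell}(\mathcal N_\ell)&\ge K\log\ell-o(1),\\
C_{\phi}(\mathcal N_\ell)&\le\log\ell+\log K+o(1)\quad\text{for every fixed finite-dimensional }\phi .
\end{aligned}\tag{1}
$$

Here $C_\phi$ is the sum capacity with unlimited copies of $\phi$ and unlimited entanglement between the sender and each receiver. Time-sharing already achieves $\log\ell-o(1)$, and no channel admits a ratio larger than $K$. Thus every finite-dimensional state has exactly the same worst-case ratio as EPR pairs. The channels have quantum inputs, and their dimensions grow with $\ell$. The states $\psi_\ell$ have fixed dimension and converge to $K$ EPR pairs.

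Several earlier results are related. Entanglement among the receivers alone does not help to broadcast classical messages [10]. For classical channels, non-signalling boxes can give gains approaching a factor $K$, and their capacity region is known [11]. Outside of channel coding, some tripartite states cannot be made from bipartite sources and shared randomness [12], and multipartite entanglement can outperform bipartite entanglement in a guessing game [13]. Those separations are from bipartite resources, whereas (1) must hold against every multipartite state of finite dimension. It has also been shown recently that no finite set of tripartite states generates all others reversibly under LOCC [14], [15]. There, communication is free and copies are counted, while our accounting is the reverse. Finally, multipartite embezzling families exist [16], [17], and our result implies that the tensor powers of a finite-dimensional state never form one.

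Section II fixes the notation and Section III introduces guessing games. Section IV describes the channels and the idea of the proof. We prove the one-shot theorem in Section V and the capacity bounds in Section VI, and close with open questions in Section VII.

## II. Background and notation

Hilbert spaces are finite-dimensional unless stated otherwise. Superscripts label subsystems, and omitting one denotes a partial trace. A pure state $|\psi\rangle$ has density operator $\psi$. We write $\log$ for the binary logarithm, $h_2$ for the binary entropy, and $[m]=\{1,\dots,m\}$. The standard basis of a qubit is labelled by $\pm1$, and $u\cdot v=\sum_s u_sv_s$. Positive operators whose sum is at most $\mathbb I$ are treated as a measurement, with the remainder assigned to an arbitrary outcome.

### A. Achievable rates and sum capacities

Let $\mathcal N^{A'\to B_1\cdots B_K}$ be a channel from Alice to Bobs $1,\dots,K$. A code of block length $n$ consists of

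- a shared state $\xi^{AT_1\cdots T_K}$;
- an encoding channel $A\to A'^n$ for each message tuple $\mu\in[M_1]\times\dots\times[M_K]$;
- a measurement on $B_i^nT_i$ for each $i$.

Its success probability is the probability, for uniform $\mu$, that every Bob $i$ outputs $\mu_i$. A point $(R_1,\dots,R_K)$ is achievable if there are codes with $M_i\ge2^{nR_i}$ whose success probability tends to 1. We write $C_*(\mathcal N)$ for the supremum of $\sum_iR_i$ over achievable points.

Given a pure or mixed state $\phi$ of the $K+1$ parties, a code is *$\phi$-assisted* if

$$
\xi=\phi^{\otimes N}\otimes\eta_1\otimes\dots\otimes\eta_K ,
$$

where $\eta_i$ is any state of Alice and Bob $i$. Neither $N$ nor the size of $\eta_i$ is limited in terms of $n$. The corresponding sum capacity is $C_\phi(\mathcal N)$.

A finite list of states is covered by taking $\phi$ to be their tensor product. Shared randomness does not help, since one can fix its best value. Because EPR pairs are always available, teleportation and superdense coding show that the rates for sending qubits, as in [5], are exactly half of those defined here.

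## III. Guessing games

A *guessing game* $\mathsf G$ consists of a quantum system $Q$, a random question $\theta$ from a finite set, and for each $\theta$ a measurement on $Q$ whose outcome is a pair of *keys* $(k,k')$. Alice, Bob 1 and Bob 2 share a state $\xi^{AST}$. Without knowing $\theta$, Alice applies a channel $A\to Q$, and a referee measures $Q$. The Bobs then learn $\theta$ and measure $S$ and $T$ separately. They win if Bob 1 outputs $k$ and Bob 2 outputs $k'$. These games generalize monogamy-of-entanglement games [18] and are a special case of extended nonlocal games [19].

Call $\xi$ *decoupled* if $\xi^{ST}=\xi^S\otimes\xi^T$. Let $v_0(\mathsf G)$ be the supremum of the winning probability over strategies with decoupled states. For a tripartite state $\phi$, let $v_\phi(\mathsf G)$ be the supremum over strategies with states $\phi^{\otimes N}\otimes\eta$, where $N$ is arbitrary and $\eta$ is decoupled.

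We will need a map that describes the correlations between Alice and Bob 1. Put $\alpha=\xi^A$ and $\sigma=\xi^S$, and restrict $A$ and $S$ to their supports. Give the operators on $A$ and on $S$ the inner products

$$
\langle X,X'\rangle=\operatorname{Tr}[X^\dagger\alpha^{1/2}X'\alpha^{1/2}],\qquad
\langle Y,Y'\rangle=\operatorname{Tr}[Y^\dagger\sigma^{-1/2}Y'\sigma^{-1/2}].
$$

The map $\mathcal T(X)=\operatorname{Tr}_A[(X\otimes\mathbb I)\xi^{AS}]$ has adjoint

$$
\mathcal T^*(Y)=\alpha^{-1/2}\operatorname{Tr}_S[(\mathbb I\otimes\sigma^{-1/2}Y\sigma^{-1/2})\xi^{AS}]\,\alpha^{-1/2}.
$$

Define $\mathcal P_\xi=\mathcal T\mathcal T^*$. It depends only on $\xi^{AS}$, and $\mathcal P_{\xi\otimes\xi'}=\mathcal P_\xi\otimes\mathcal P_{\xi'}$.

Both $\mathcal T$ and $\mathcal T^*$ preserve positivity. Since $\mathcal T(\mathbb I)=\sigma$ and $\mathcal T^*(\sigma)=\mathbb I$, the map $\mathcal P_\xi$ fixes $\sigma$. Being self-adjoint, it also preserves $\operatorname{Tr}Y=\langle\sigma,Y\rangle$. It therefore does not increase the trace norm of Hermitian operators, so its eigenvalues are at most 1. Writing $\preceq$ for the order on self-adjoint maps with respect to the inner product above, we have

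$$
0\preceq\mathcal P_\xi\preceq\mathrm{id}.\tag{2}
$$

If $\xi$ is pure and $\omega=\xi^{ST}$, substituting the Schmidt decomposition across $A|ST$ gives

$$
\mathcal P_\xi(Y)=\operatorname{Tr}_T\big[\omega^{1/2}(\sigma^{-1/2}Y\sigma^{-1/2}\otimes\mathbb I)\,\omega^{1/2}\big].\tag{3}
$$

This is the Petz recovery channel from $S$ to $ST$, followed by discarding $T$.

## IV. Overview of the construction

Fix $K\ge2$ and an integer $\ell\ge4K^2$, and set

$$
r=\ell^{-2},\qquad p=\ell^{-3},\qquad m=\ell^6 .
$$

Consider $K$ registers of $m$ qubits each. Let $Q$ be the subspace spanned by the basis vectors $|u_1,\dots,u_K\rangle$ such that

$$
u_i\cdot u_j\ge rm/2\qquad\text{for all }i<j.\tag{4}
$$

The *key measurement* on $Q$ draws a set $J\subseteq[m]$ containing each position independently with probability $p$. In every register it measures the qubits in $J$ in the Hadamard basis and the others in the standard basis. The outcome on register $i$ is the key $k_i\in\{\pm1\}^m$.

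The channel $\mathcal N_\ell$ has input $Q\otimes(\mathbb C^\ell)^{\otimes K}$. It performs the key measurement on $Q$ and measures the remaining factors to obtain symbols $x_1,\dots,x_K\in\mathbb Z_\ell$. It then draws independent, uniformly random functions $h_i:\{\pm1\}^m\to\mathbb Z_\ell$ and gives Bob $i$ the classical output

$$
(J,\ h_i,\ y_i),\qquad y_i=x_i+h_i(k_i).
$$

The state suited to this channel is

$$
|\psi_\ell\rangle=\sum_{s\in\{\pm1\}^K}\sqrt{\frac{1+r\,g(s)}{2^K}}\;|s\rangle^A|s_1\rangle^{T_1}\cdots|s_K\rangle^{T_K},\qquad g(s)=\sum_{i<j}s_is_j .
$$

To read $x_i$, Bob $i$ needs his key, which he could obtain if he were maximally entangled with register $i$. Condition (4) prevents this by forcing the registers to be slightly correlated. The state $\psi_\ell$ supplies correlation $r$ while causing errors in the Hadamard basis with probability only $O(r^2)$. Decoupled Bobs could produce the same correlation by biasing each of their bits by $\sqrt r$, but this causes errors with probability of order $r$. The parameters satisfy $pmr^2\ll1\ll pmr$, so the first method almost always succeeds and the second almost always fails. We will show that every other decoupled strategy fails as well.

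It then remains to deal with an arbitrary fixed $\phi$. The next section shows that copies of $\phi$ can improve the exponent of the winning probability by only a constant factor.

## V. One-shot version

**Theorem 1.** *For every finite-dimensional state $\phi^{AST}$ there is a constant $\Gamma\ge1$ such that every guessing game $\mathsf G$ satisfies*

$$
v_0(\mathsf G)\ge v_\phi(\mathsf G)^{\Gamma}.
$$

The constant does not depend on the game, on the number of keys, or on the number of copies used. The proof adds noise to the Bobs' systems until the state is a mixture of decoupled states. The following lemma controls the cost of each step. It uses the pretty good measurement, in the manner of Barnum and Knill [20].

**Lemma 1.** *Suppose that a strategy with state $\xi$ wins $\mathsf G$ with probability $w$. Let $\Lambda$ be a channel on the support of $\xi^S$ that is self-adjoint and satisfies $\Lambda\succeq\mathcal P_\xi^{\,q}$ for an integer $q\ge1$. Then some strategy with state $(\mathrm{id}\otimes\Lambda\otimes\mathrm{id})(\xi)$ wins with probability at least $w^{4q}$.*

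*Proof.* Alice's channel followed by the referee's measurement is a measurement $\{E^\theta_{kk'}\}$ on $A$. Let $\{D_k^\theta\}$ and $\{D'^{\,\theta}_{k'}\}$ be the Bobs' measurements, and put

$$
E_k^\theta=\sum_{k'}E^\theta_{kk'},\qquad
\rho_k^\theta=\sum_{k'}\operatorname{Tr}_{AT}\big[(E^\theta_{kk'}\otimes\mathbb I\otimes D'^{\,\theta}_{k'})\,\xi\big].
$$

Thus $\rho_k^\theta$ is Bob 1's subnormalized state on the event that his key is $k$ and Bob 2 is correct. We have $0\le\rho_k^\theta\le\mathcal T(E_k^\theta)$ and $\sum_k\rho_k^\theta\le\sigma$.

Extend both inner products to families indexed by $(\theta,k)$, by averaging over $\theta$ and summing over $k$. An operator $0\le Y\le\sigma$ satisfies $\langle Y,Y\rangle\le\operatorname{Tr}Y$, and an operator $0\le X\le\mathbb I$ satisfies $\langle X,X\rangle\le\operatorname{Tr}[X\alpha]$. Hence the families $\rho$, $\sigma^{1/2}D\sigma^{1/2}$ and $E$ all have norm at most 1.

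Since $w=\langle\sigma^{1/2}D\sigma^{1/2},\rho\rangle$, and positive operators have nonnegative inner product,

$$
w^2\le\langle\rho,\rho\rangle\le\langle\rho,\mathcal T(E)\rangle\le\|\mathcal T^*\rho\|=\langle\rho,\mathcal P_\xi\rho\rangle^{1/2}.
$$

With the new state, let Alice and Bob 2 act as before, and let Bob 1 measure $\{\sigma^{-1/2}\rho_k^\theta\sigma^{-1/2}\}_k$. They win with probability at least

$$
\langle\rho,\Lambda\rho\rangle\ge\langle\rho,\mathcal P_\xi^{\,q}\rho\rangle\ge\langle\rho,\mathcal P_\xi\rho\rangle^q\ge w^{4q}.
$$

The middle step is Jensen's inequality for the spectral measure of $\mathcal P_\xi$ in the vector $\rho$, which has total mass at most 1. ∎

The lemma holds equally with the two Bobs exchanged.

*Proof of Theorem 1.* Giving Alice a purification can only increase $v_\phi$, so we assume that $\phi$ is pure. Put $\omega=\phi^{ST}$, and restrict $S$ and $T$ so that its marginals have full rank.

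*Step 1: the structure of $\phi$.* We first derive a decomposition of Koashi–Imoto type [21]. The channel (3) fixes the full-rank state $\sigma=\phi^S$. By Appendix A, we can write $S=\bigoplus_cL_c\otimes W_c$ so that its fixed points are the operators $\bigoplus_cY_c\otimes\tau_c$, for certain full-rank states $\tau_c$ on $W_c$. In particular, $\sigma$ is a weighted direct sum of states $\sigma_c\otimes\tau_c$. If $\Pi_c$ projects onto $L_c\otimes W_c$, the channel

$$
\mathcal E_1(Y)=\bigoplus_c\operatorname{Tr}_{W_c}[\Pi_cY\Pi_c]\otimes\tau_c
$$

is the orthogonal projection onto the fixed space. Indeed, the inner product of $Y$ with a fixed point depends only on the operators $\operatorname{Tr}_{W_c}[\Pi_cY\Pi_c]$.

The operators $\langle j|\omega^{1/2}|j'\rangle\sigma^{-1/2}$, with $j,j'$ running over a basis of $T$, are Kraus operators of (3). By Appendix A, they are block diagonal in $c$ and act as the identity on each $L_c$. Multiplying by $\sigma^{1/2}$ shows that $\omega^{1/2}=\bigoplus_c\sigma_c^{1/2}\otimes Z_c$ for operators $Z_c$ on $W_cT$. Hence $\omega$ is unchanged if Bob 1 measures $c$ and replaces $L_c$ by $\sigma_c$.

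The same argument for Bob 2 gives $T=\bigoplus_eL'_e\otimes W'_e$, states $\sigma'_e$ and $\tau'_e$, and a channel $\mathcal E_2$. Since $\omega$ is unchanged by both replacements,

$$
\omega=\bigoplus_{c,e}\sigma_c\otimes\sigma'_e\otimes\omega_{ce}
$$

for positive operators $\omega_{ce}$ on $W_cW'_e$. We omit the pairs with $\omega_{ce}=0$. Up to an isometry on Alice's system, we therefore have

$$
A=\bigoplus_{c,e}\bar L_c\otimes\bar L'_e\otimes A_{ce},\qquad
|\phi\rangle=\sum_{c,e}|\chi_c\rangle^{\bar L_cL_c}|\chi'_e\rangle^{\bar L'_eL'_e}|\phi_{ce}\rangle^{A_{ce}W_cW'_e}.
$$

Here $\chi_c$, $\chi'_e$ and $\phi_{ce}$ purify $\sigma_c$, $\sigma'_e$ and $\omega_{ce}$, and $\phi_{ce}^{A_{ce}}$ has full rank.

*Step 2: a noisy copy of $\phi$.* For $0\le\beta\le1$ define

$$
\Lambda_1=(1-\beta)\mathcal E_1+\beta\,\mathrm{id},\qquad\Lambda_2=(1-\beta)\mathcal E_2+\beta\,\mathrm{id},\qquad
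\phi_\beta=(\mathrm{id}\otimes\Lambda_1\otimes\Lambda_2)(\phi).
$$

Let $V$ be the span of the orthonormal vectors

$$
|b\rangle=|\chi_c\rangle|\chi'_e\rangle|a\rangle|i\rangle|j\rangle,\tag{5}
$$

where $a$, $i$ and $j$ run over fixed eigenbases of $\phi_{ce}^{A_{ce}}$, $\tau_c$ and $\tau'_e$. Call $(c,i)$ the *first label* of $b$ and $(e,j)$ its *second label*.

The space $V$ contains $|\phi\rangle$ and is invariant under the Kraus operators of $\mathcal E_1$ and $\mathcal E_2$, so every $\phi_\beta$ is supported on $V$. Moreover,

$$
\phi_0=\bigoplus_{c,e}\chi_c\otimes\chi'_e\otimes\phi_{ce}^{A_{ce}}\otimes\tau_c\otimes\tau'_e
$$

is diagonal in the basis (5), with strictly positive diagonal entries. We can thus fix $\beta>0$, depending only on $\phi$, such that the matrix $H$ of $\phi_\beta$ in this basis is diagonally dominant.

Such a matrix is a sum of positive rank-one matrices involving at most two basis vectors each (see [22]). Explicitly, writing $H_{b'b}=|H_{b'b}|\,\varepsilon_{b'b}$ with $|\varepsilon_{b'b}|=1$,

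$$
\phi_\beta=\sum_{b<b'}|H_{b'b}|\,\big(|b\rangle+\varepsilon_{b'b}|b'\rangle\big)\big(|b\rangle+\varepsilon_{b'b}|b'\rangle\big)^\dagger+\sum_b\Big(H_{bb}-\sum_{b'\ne b}|H_{b'b}|\Big)|b\rangle\langle b| .\tag{6}
$$

Each $|b\rangle$ is decoupled. So is a superposition of two basis vectors with the same first label, because $|\chi_c\rangle|i\rangle$ factors out and contains all of Bob 1's system. The same holds if the second labels agree. We call the remaining superpositions in (6), in which both labels differ, *GHZ-like*.

*Step 3: adding the noise.* Take a strategy with state $\phi^{\otimes N}\otimes\eta$ and winning probability $w$. On the orthogonal complement of its fixed space, $\mathcal P_\phi$ has finitely many eigenvalues, all in $[0,1)$. Choose $q_1\ge1$ so that their $q_1$-th powers are at most $\beta$. Then $\Lambda_1\succeq\mathcal P_\phi^{\,q_1}$, and by (2),

$$
\Lambda_1^{\otimes N}\otimes\mathrm{id}\succeq\big(\mathcal P_{\phi^{\otimes N}\otimes\eta}\big)^{q_1}
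$$

for all $N$ and $\eta$. Choose $q_2$ in the same way for Bob 2.

Apply Lemma 1 to Bob 1. This leaves the joint state of Alice and Bob 2 unchanged, so we can then apply it to Bob 2. We obtain a strategy with state $\phi_\beta^{\otimes N}\otimes\eta$ that wins with probability at least $w'=w^{16q_1q_2}$. By linearity, it also wins with probability at least $w'$ on some state $\xi_1\otimes\dots\otimes\xi_N\otimes\eta$, where each $\xi_s$ is a normalized term of (6).

*Step 4: removing the GHZ-like factors.* Suppose that $\xi_s$ is a GHZ-like superposition of $b$ and $b'$. These two vectors have orthogonal supports on $T$, so $\xi_s^{AS}=\frac12(b^{AS}+b'^{AS})$. They also have orthogonal supports on $S$. Let $\mathcal D_s$ be the channel that dephases between these two subspaces of $S$.

The projectors defining $\mathcal D_s$ commute with $\xi_s^S$, so $\mathcal D_s$ is an orthogonal projection for the inner product of $\xi_s$. It leaves $\xi_s^{AS}$ unchanged, so $\mathcal D_s\mathcal T=\mathcal T$. With (2), this gives

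$$
\mathcal P_{\xi_s}=\mathcal D_s\mathcal P_{\xi_s}\mathcal D_s\preceq\mathcal D_s .
$$

Apply Lemma 1 with $q=1$, taking $\Lambda$ to be $\mathcal D_s$ on each GHZ-like factor and the identity on all other factors. Each GHZ-like factor becomes $\frac12(b+b')$, so the whole state becomes a mixture of decoupled states. One of these wins with probability at least $w'^{\,4}$. The theorem follows with $\Gamma=64q_1q_2$. ∎

## VI. I.i.d. version

**Theorem 2.** *Let $K\ge2$ and $\ell\ge4K^2$, and put $\delta=2K^2/\ell$.*

*(a) On $\mathcal N_\ell$, every rate point with $R_i<(1-\delta)\log\ell-h_2(\delta)$ for all $i$ is achievable by $\psi_\ell$-assisted codes.*

*(b) For every finite-dimensional state $\phi$ of the $K+1$ parties there is a constant $c_\phi$, independent of $\ell$, such that*

$$
C_\phi(\mathcal N_\ell)\le R^*:=\log(K\ell)+c_\phi\frac{(\log\ell)^2}{\ell}.
$$

*More precisely, every $\phi$-assisted code of block length $n$ has success probability at most*

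$$
\frac{2^{nR^*}}{M_1\cdots M_K}+3\ell^{-n}.\tag{7}
$$

### A. Achievability

*Proof of Theorem 2(a).* For each channel use, the parties take $|\Psi\rangle=|\psi_\ell\rangle^{\otimes m}$. Alice regards her share as $K$ registers of $m$ qubits and measures the projector $\Pi$ onto $Q$. If she succeeds she sends the registers, and otherwise she sends a fixed state of $Q$. Bob $i$ measures his $m$ qubits in the bases specified by $J$ and takes the result as his guess for $k_i$.

Let $0\le G\le\mathbb I$ be the operator, averaged over $J$, for the event that every Bob's outcome agrees with the outcome on his register. In the state $\Psi$, positions outside $J$ always agree. At a position in $J$, the subspace of agreement contains the state $|\psi_\infty\rangle$ of $K$ EPR pairs. Using $\sqrt{1+x}\ge1+x/2-x^2/2$ for $x\ge-1$, and taking $s$ uniform,

$$
\langle\psi_\infty|\psi_\ell\rangle=\mathbb E_s\sqrt{1+rg(s)}\ge1-\frac{r^2}2\binom K2 .
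$$

Such a position therefore disagrees with probability at most $r^2\binom K2$. Since $pmr^2=1/\ell$, we get $\langle\Psi|G|\Psi\rangle\ge1-K^2/(2\ell)$.

When $\Psi$ is measured in the standard basis, $u_i\cdot u_j$ has mean $rm$ and variance at most $m$. Chebyshev's inequality gives

$$
\|(\mathbb I-\Pi)|\Psi\rangle\|^2\le\binom K2\frac4{r^2m}\le\frac{2K^2}{\ell^2}.
$$

All the guesses are therefore correct with probability at least

$$
\langle\Psi|\Pi G\Pi|\Psi\rangle\ge1-\frac{K^2}{2\ell}-\frac{2\sqrt2K}{\ell}\ge1-\delta .\tag{8}
$$

Bob $i$ applies $h_i$ to his guess and subtracts the result from $y_i$. He obtains $x_i$ plus a noise that is independent of the symbols, i.i.d. over channel uses, and nonzero with probability at most $\delta\le1/2$. This classical channel has capacity at least $(1-\delta)\log\ell-h_2(\delta)$. Alice uses a separate Shannon code for each Bob. ∎

### B. Decoupled receivers

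For $i\ne j$, let $\mathsf G_{ij}^t$ be the guessing game in which the referee performs independent key measurements on $t$ copies of $Q$ and announces the $t$ sets. Bobs $i$ and $j$ must each guess all $t$ of their keys.

**Lemma 2.** *For all $t\ge1$, $\;v_0(\mathsf G_{ij}^t)\le9e^{-\ell t/64}$.*

The proof distinguishes two cases. If the Bobs' guesses are spread out, then, being independent, they are unlikely to satisfy (4). This is the kind of estimate on large rectangles that underlies lower bounds for the gap-Hamming problem [23]. If one Bob's guess is concentrated, he cannot predict the Hadamard outcomes.

*Proof.* Put $d=mt$, $\kappa=r/2$ and $\Delta=\kappa d/8$. Let $U$ and $U'$ consist of registers $i$ and $j$, respectively, of all $t$ copies. Their state is supported on vectors $|u,u'\rangle$ with $u\cdot u'\ge\kappa d$. The question is a set $J\subseteq[d]$ containing each position independently with probability $p$.

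For $a,b\in\{\pm1\}^{J^c}$, let $w_J(a,b)$ be the probability, given $J$, that the Bobs win and the standard-basis outcomes on $U$ and $U'$ are $a$ and $b$. Let $\pi_J$ and $\pi'_J$ be the distributions of the Bobs' guesses for these outcomes. The guesses are independent, so

$$
w_J(a,b)\le\pi_J(a)\pi'_J(b),\qquad w_J(a,b)=0\ \text{ unless }\ a\cdot b\ge\kappa d-|J| .\tag{9}
$$

Call $a$ *heavy* if $2^{d-|J|}\pi_J(a)>e^\Delta$ and *light* otherwise, and classify $b$ likewise using $\pi'_J$. Below, norms and inner products of functions refer to the uniform measure, and $\mathsf T_\tau$ is the noise operator of Appendix B.

*Both strings light.* Let $F$ equal $2^{d-|J|}\pi_J$ on light strings and 0 elsewhere, and define $F'$ similarly. Put $\lambda=\kappa/2$ and $\tau=\tanh\lambda$. Since $0\le F\le e^\Delta$ and $\mathbb EF\le1$, we have $\|F\|_{1+\tau}\le e^{\lambda\Delta}$, and the same holds for $F'$. By (9) and hypercontractivity,

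$$
\begin{aligned}
\sum_{a,b\text{ light}}w_J(a,b)&\le e^{\lambda|J|-\lambda\kappa d}\;\mathbb E_{a,b}\big[F(a)F'(b)e^{\lambda a\cdot b}\big]\\
&=e^{\lambda|J|-\lambda\kappa d}(\cosh\lambda)^{d-|J|}\langle F,\mathsf T_\tau F'\rangle\\
&\le\exp\big(\lambda|J|-\lambda\kappa d+\lambda^2d/2+2\lambda\Delta\big)=e^{\lambda|J|-\kappa^2d/4}.
\end{aligned}
$$

As $\ell\ge16$, we have $p\le\kappa/8$, so $\mathbb E_Je^{\lambda|J|}\le e^{2p\lambda d}\le e^{\kappa^2d/8}$. This case contributes at most $e^{-\kappa^2d/8}$ to the winning probability.

*One string heavy.* Purify the state after Alice's operation, and write it as $\sum_u|u\rangle^U|\Psi_u\rangle$. The function $f(u)=2^{d/2}\||\Psi_u\rangle\|$ has $\|f\|_2=1$ and does not depend on $J$. Let $\mathsf A_J$ denote averaging over the coordinates in $J$.

Given $J$, let $\{D_{a,x}\}$ be Bob $i$'s measurement, where $x$ is his guess for the Hadamard outcomes. Ignoring the other Bob, and applying the triangle inequality in the direct sum over $x$,

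$$
\begin{aligned}
\sum_bw_J(a,b)&\le2^{-|J|}\sum_x\Big\|\sum_{u:\,u_{J^c}=a}\pm D_{a,x}^{1/2}|\Psi_u\rangle\Big\|^2\\
&\le2^{-|J|}\Big(\sum_{u:\,u_{J^c}=a}\||\Psi_u\rangle\|\Big)^2=2^{|J|-d}\,(\mathsf A_Jf)(a)^2 ,
\end{aligned}
$$

where the signs are those of the Hadamard matrix. Let $H_J$ be the set of $u$ for which $u_{J^c}$ is heavy. It has measure at most $e^{-\Delta}$, and heavy strings $a$ contribute at most $\mathbb E_J\|1_{H_J}\mathsf A_Jf\|_2^2$.

Write $f=f_0+f_1$, where $f_0$ keeps the values of $f$ that are at most $e^{\Delta/4}$ and is zero elsewhere. Then $\|1_{H_J}\mathsf A_Jf_0\|_2^2\le e^{-\Delta/2}$. The support of $f_1$ has measure at most $e^{-\Delta/2}$. Each $\mathsf A_J$ is an orthogonal projection and $\mathbb E_J\mathsf A_J=\mathsf T_{1-p}$, so hypercontractivity and Hölder's inequality give

$$
\mathbb E_J\|\mathsf A_Jf_1\|_2^2=\langle f_1,\mathsf T_{1-p}f_1\rangle\le\|f_1\|_{2-p}^2\le\big(e^{-\Delta/2}\big)^{p/(2-p)}\le e^{-p\Delta/4}.
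$$

Heavy strings $a$ thus contribute at most $2e^{-\Delta/2}+2e^{-p\Delta/4}\le4e^{-p\Delta/4}$, and so do heavy strings $b$.

Finally, $p\Delta/4=\ell t/64$ and $\kappa^2d/8=\ell^2t/32$. Adding the three contributions proves the lemma. ∎

### C. Converse

We expand the decoders in a Fourier series, and show that a large term involving two Bobs at many common channel uses would let both guess their keys. This is the quantum Goldreich–Levin argument [24], in the simultaneous form used in [25], [26].

*Proof of Theorem 2(b).* For each pair $i\ne j$, regard $\phi$ as tripartite by giving the other Bobs' shares to Alice. The state $\eta_1\otimes\dots\otimes\eta_K$ is then decoupled. Let $\Gamma$ be the largest of the resulting constants in Theorem 1. By Lemma 2,

$$
v_\phi(\mathsf G_{ij}^t)\le9e^{-\ell t/(64\Gamma)}.\tag{10}
$$

Fix a $\phi$-assisted code and put $M=M_1\cdots M_K$. From now on $J$, $h_i$, $k_i$, $x_i$ and $y_i$ denote sequences over the $n$ channel uses, and $h_i(k_i)\in\mathbb Z_\ell^n$ is evaluated use by use.

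Let $\rho_{\mu,J}(x,k)$ be the subnormalized state of the Bobs' shares when the channel obtains symbols $x=(x_i)$ and keys $k=(k_i)$. It does not depend on the functions $h_i$. Its sum over $x$ and $k$ is the Bobs' initial state $\omega$, which does not depend on $\mu$.

Bob $i$ decodes with a measurement $D_i(\mu_i|J,h_i,y_i)$ on his share. For $z_i\in\mathbb Z_\ell^n$ and a primitive $\ell$-th root of unity $\zeta$, define

$$
O_i=O_i(\mu_i,J,h_i,z_i)=\ell^{-n}\sum_{y_i}\zeta^{-z_i\cdot y_i}D_i(\mu_i|J,h_i,y_i).
$$

This operator has norm at most 1. By Fourier inversion, the success probability is $\sum_zP_z$, where $z=(z_1,\dots,z_K)$ and

$$
P_z=\mathbb E_{\mu,J,h}\sum_{x,k}\zeta^{\sum_iz_i\cdot(x_i+h_i(k_i))}\operatorname{Tr}\Big[\rho_{\mu,J}(x,k)\bigotimes_iO_i\Big].
$$

We bound $P_z$ in two ways. First, dropping all phases and taking $y$ uniform gives

$$
|P_z|\le\mathbb E_{\mu,J,h,y}\operatorname{Tr}\Big[\omega\bigotimes_iD_i(\mu_i|J,h_i,y_i)\Big]=\frac1M .\tag{11}
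$$

For the second bound, let $I_i\subseteq[n]$ be the support of $z_i$. The function $h_i\mapsto\zeta^{z_i\cdot h_i(k_i)}$ depends on $k_i$ only through its restriction to $I_i$. Different restrictions give orthonormal functions, because a random function takes independent uniform values at distinct points. For fixed $\mu$, $J$ and $z$, put

$$
F_i(k_i)=\mathbb E_{h_i}\big[\zeta^{z_i\cdot h_i(k_i)}O_i\big].
$$

By Bessel's inequality, the sum of $F_i(k_i)^\dagger F_i(k_i)$ over the restrictions is at most $\mathbb I$. These operators therefore form a measurement with which Bob $i$ can guess his keys on $I_i$.

Since the $h_i$ are independent, averaging over them replaces each $\zeta^{z_i\cdot h_i(k_i)}O_i$ in $P_z$ by $F_i(k_i)$. The inequality $|\operatorname{Tr}\rho F|^2\le\operatorname{Tr}\rho\,\operatorname{Tr}[\rho F^\dagger F]$ and Cauchy–Schwarz then give

$$
|P_z|^2\le\mathbb E_{\mu,J}\sum_{x,k}\operatorname{Tr}\Big[\rho_{\mu,J}(x,k)\bigotimes_iF_i(k_i)^\dagger F_i(k_i)\Big].
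$$

For any $i\ne j$, the right side is at most the probability that Bobs $i$ and $j$ both guess their keys on $I_i\cap I_j$. Once $\mu$ and the sets drawn at the other channel uses are fixed, this is a strategy for $\mathsf G_{ij}^t$ with $t=|I_i\cap I_j|$. Hence, by (10),

$$
|P_z|\le3\exp\Big(-\frac{\ell\,|I_i\cap I_j|}{128\,\Gamma}\Big).\tag{12}
$$

Set $\gamma=128\,\Gamma(K+1)(\ln\ell)/\ell$. There are $\ell^{Kn}$ values of $z$. By (12), those for which some $|I_i\cap I_j|$ exceeds $\gamma n$ contribute at most $3\ell^{-n}$ in total.

To count the others, let $\nu(z)$ be the number of channel uses that belong to at least two of the sets $I_i$. Summing use by use,

$$
\sum_z\ell^{-K\nu(z)}\le\big(1+K(\ell-1)+1\big)^n\le(K\ell)^n .
$$

The remaining $z$ have $\nu(z)\le\binom K2\gamma n$, so there are at most $(K\ell)^n\,\ell^{K\binom K2\gamma n}$ of them. Applying (11) to each proves (7) with $c_\phi=64\,\Gamma K^4$. ∎

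### D. Optimality

Theorem 2 gives (1). We now show that the factor $K$ cannot be increased and that the assumption of finite dimension cannot be dropped.

**Theorem 3.** *Fix $K\ge2$.*

*(a) For every finite-dimensional $\phi$, all $K$-receiver channels satisfy $C_*(\mathcal N)\le K\,C_\phi(\mathcal N)$, and $C_*(\mathcal N_\ell)/C_\phi(\mathcal N_\ell)\to K$ as $\ell\to\infty$.*

*(b) There is a pure state $\Omega$ on separable infinite-dimensional spaces such that $C_\Omega(\mathcal N)\ge C_*(\mathcal N)$ for all $K$-receiver channels.*

*Proof.* (a) Take codes achieving $(R_1,\dots,R_K)$, and let $R_i$ be the largest rate. Let Alice hold the other Bobs' shares and choose their messages at random herself. The shared state is now bipartite, and she still communicates with Bob $i$ at rate $R_i$. Hence $C_\phi\ge R_i\ge\frac1K\sum_jR_j$. The limit follows from (1).

(b) Let $\phi_1,\phi_2,\dots$ be pure states that are dense among the pure states of every choice of finite local dimensions. Put $|\Omega\rangle=\bigoplus_j2^{-j/2}|\phi_j\rangle$, where each party's space is the direct sum of its spaces for the $\phi_j$. All parties can measure $j$ locally and obtain the same value. With enough copies, they find any desired $\phi_j$ with probability arbitrarily close to 1. They can therefore run any code, with its shared state purified by Alice, at an arbitrarily small loss in success probability. ∎

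Applied to Theorem 2(a), the argument in (a) also shows that serving one receiver at a time achieves $\log\ell-o(1)$ on $\mathcal N_\ell$. By [8], EPR pairs suffice for this.

## VII. Discussion

The entanglement-assisted capacity of a broadcast channel depends on which entanglement is supplied, and no finite list of finite-dimensional states removes this dependence. In particular, the regularized region of [5], which is exact for EPR pairs, can understate the sum rate available with general entanglement by a factor approaching 2 for two receivers. Adding GHZ states, W states or any other fixed finite-dimensional state to the model leaves this worst-case factor unchanged.

The result also limits state preparation. For every finite-dimensional $\phi$ and all sufficiently large $\ell$, local operations and shared randomness cannot produce arbitrarily good approximations to even one copy of $\psi_\ell$, however many copies of $\phi$ they use. Otherwise they could simulate every $\psi_\ell$-assisted code, contradicting (1). For $K=2$, these states lie in $\mathbb C^4\otimes\mathbb C^2\otimes\mathbb C^2$. This is why tensor powers of a finite-dimensional state cannot form an embezzling family for three or more parties.

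The constant in Theorem 1 cannot be bounded in terms of the dimension alone. Repeating the strategy behind (8) gives $v_{\psi_\ell}(\mathsf G_{ij}^t)\ge(1-\delta)^t$. Comparing this with Lemma 2 as $t\to\infty$ shows that $\psi_\ell$ requires $\Gamma\ge\ell^2/(256K^2)$, although $\psi_\ell$ converges to a decoupled state.

Two questions remain open. Our channels have quantum inputs, and we do not know whether some finite-dimensional state is universal for classical broadcast channels. Also, the channel that defeats $\phi$ has to be taken far enough along the sequence, depending on $\phi$. We do not know whether there is a single finite-dimensional channel with $C_\phi<C_*$ for every finite-dimensional $\phi$.

## Appendix A. Fixed points of channels

We use the following structure theorem [27], [28, Ch. 6].

**Theorem 4.** *Let $\mathcal P$ be a channel on a finite-dimensional system $S$ that fixes a full-rank state. There are a decomposition $S=\bigoplus_cL_c\otimes W_c$ and full-rank states $\tau_c$ on $W_c$ such that the fixed points of $\mathcal P$ are exactly the operators $\bigoplus_cY_c\otimes\tau_c$, with $Y_c$ arbitrary on $L_c$. Every Kraus operator of $\mathcal P$ has the form $\bigoplus_c\mathbb I^{L_c}\otimes X_c$.*

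## Appendix B. Hypercontractivity

For $f:\{\pm1\}^d\to\mathbb R$ and $0\le\tau\le1$, define $\mathsf T_\tau f(u)=\mathbb E_v\big[f(v)\prod_s(1+\tau u_sv_s)\big]$, where $v$ is uniform. We use the two-function form of Bonami's inequality [29], [30, Sec. 10.1].

**Theorem 5.** *For all real functions $f,f'$ on $\{\pm1\}^d$ and $0\le\tau\le1$,*

$$
\langle f,\mathsf T_\tau f'\rangle\le\|f\|_{1+\tau}\|f'\|_{1+\tau}.
$$
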